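# Minimax Regret of Multi-stage Bandits without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-stage bandit, a job descends a tree of depth $L$. Every internal node is a separate learner that chooses the next hop and sees only the end-to-end costs of the jobs it handled. For adversarial costs, the known distributed regret bound is $O(T^{1-1/(L+1)})$, and it requires nodes to pass probabilities to their children. The known lower bound, $\Omega(T^{1-1/L})$, covers only a restricted class of policies. This work determines the optimal exponent at every depth for nodes that exchange no messages. The answer depends on whether the nodes can read the round number. If they can, an algorithm called *Hold-and-Decay (HAD)* has regret $O(L^2\sqrt{NT\log D})$ on a tree with $N$ edges and at most $D$ children per node. This is the centralized rate up to factors depending on $L$ and $\log D$. If they cannot, every policy has regret $\Omega(T^{1-1/L})$, even with shared randomness. A second algorithm, *Mix-and-Restart (MAR)*, matches this bound up to a logarithmic factor for every $L\ge2$.

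## I. Introduction

Multi-stage bandits, formulated by Hou [1], model systems in which a job passes through several agents before it produces an outcome. The agents form a tree. Each one controls a single hop, and together they compete with the best fixed route. The model applies to multi-hop routing and edge computing, and the same structure appears whenever bandit algorithms are stacked on one another.

The difficulty is that an agent learns only when its parent sends it work. Consider a device that chooses an edge server, which in turn chooses a model to run. A server may look poor only because it has not received enough requests to find its best model. The requests it does receive are also a biased sample, because the device changes its traffic in response to the other servers.

Existing designs handle this by telling each learner how likely it was to be selected [1], [3]. Even with these messages, the guarantee in [1] is $O(T^{L/(L+1)})$. That paper also proves an $\Omega(T^{(L-1)/L})$ bound for its "time-homogeneous oracle" policies. It leaves open the optimal rate, and whether the exponent must worsen with depth for general policies.

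This work answers both questions for agents that *send no messages*. The main results are the following.

- **Square-root regret with a clock.** If nodes know the round number, HAD has regret $O(\sqrt T)$ at every depth, with nearly optimal dependence on the size of the tree (Theorem 4).
- **A lower bound without a clock.** If nodes can count only their own visits, every policy has regret $\Omega(T^{1-1/L})$ (Theorem 1).
- **A matching algorithm without a clock.** MAR has regret $O(T^{1-1/L}\log^4T)$ for $L\ge2$ (Theorem 9). It improves the exponent of [1] while using less information. In particular, two stages admit regret $\tilde O(\sqrt T)$ with no messages, clock or shared randomness.

## II. Related Works

**Multi-stage and corralled bandits.** The closest work is [1], whose $\epsilon$-EXP3 algorithm sends each child the probability of reaching it. Running a bandit algorithm over other bandit algorithms was studied in [4] and [3]. The Corral algorithm of [3] obtains square-root regret for two levels, but its master supplies importance-weighted feedback to the base learners. That channel is unavailable here. To our knowledge, no matching bounds were known for the adversarial problem without messages.

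**Stochastic hierarchies and tree search.** With i.i.d. rewards, a hierarchy of optimistic learners can achieve square-root regret without communication [5]. Related stochastic analyses appear in [6]–[9], and [10] studies the role of global information in stochastic index policies. With i.i.d. rewards, the timing of a visit does not bias a leaf's samples. Kovařík and Lisý [11] showed that such timing bias can defeat no-regret selection rules in simultaneous-move tree search. Our hard instances use a chain, as do those of [1] and [8].

**Techniques.** HAD uses waiting times as importance weights, an idea from geometric resampling [12], although nothing is resampled here. Its decay acts like implicit exploration [13], and the factor $1+1/L$ per level follows dilated bonuses [14]. MAR builds on log-barrier mirror descent [3], [15], fixed share [16] and mixing past posteriors [17]. Paying for a child's error with its parent's negative regret is the principle behind [3]. Gaining from trends at many time scales appears in [18]. Our dyadic summation is a discrete form of Young's integration argument [19].

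**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $L,\ D,\ N$ | Depth, bound on the number of children, number of edges |
| $h(v)$ | Height of node $v$ (leaves have height $0$) |
| $c_t(u),\ C_t$ | Cost of leaf $u$, and cost incurred, in round $t$ |
| $p_t(w)$ | Probability that the parent of $w$, if visited, chooses $w$ |
| $x_t(v),\ \chi_t(v)$ | Probability and indicator that $v$ is visited |
| $y_t(v)$ | Expected cost of a job that is at $v$ |

## III. Problem Formulation

### A. Multi-stage Bandits

The system is a rooted tree in which every internal node has between $1$ and $D$ children, where $D\ge2$. All leaves have depth $L$. Shorter branches can be padded with single-child nodes.

In round $t=1,\dots,T$, an adversary assigns a cost $c_t(u)\in[0,1]$ to each leaf $u$. A job starts at the root, and each node that receives it forwards it to a child. The cost $C_t$ of the leaf reached is revealed to the nodes on the route. Other nodes observe nothing.

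### B. Node Strategies

A policy is **clocked** if each choice of a node depends only on:

- its own earlier choices and the costs it observed;
- the round numbers of its visits, including the current one;
- its random coins.

A policy is **clockless** if it does not use the round numbers. In both cases a node knows $T$, $L$, $D$ and its own height. Our algorithms use private coins. The lower bound also allows shared coins and full knowledge of the tree.

### C. Learning Objective

The regret is
$$R(T)=\max_{u}\ \mathbb E\sum_{t=1}^T\big(C_t-c_t(u)\big).$$
The upper bounds allow $c_t$ to depend on earlier rounds. The lower bound uses cost sequences fixed in advance.

Let $\mathbb E_t$ denote expectation given $c_t$ and everything before round $t$. The probability $x_t(v)$ is the product of $p_t$ along the path to $v$. Set $y_t(u)=c_t(u)$ at a leaf and $y_t(v)=\sum_w p_t(w)y_t(w)$ at an internal node, where $w$ ranges over its children. Our algorithms draw their choices with fresh independent coins, so
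$$\mathbb E_t[\chi_t(v)C_t]=x_t(v)\,y_t(v).\tag{1}$$

## IV. Two Obstacles and Design Objectives

**Education.** A node that sends a fraction $r$ of its jobs to apparently bad children loses about $rT$. If every level does so, a deep leaf may receive only $r^LT$ jobs. This trade-off was identified in [1].

**Biased sampling.** Suppose that a node is visited at rate $2/3$ in periods that favor leaf $a$. Suppose also that it is visited at rate $1/3$ in periods, twice as long, that favor leaf $b$ by the same margin. Its own sample shows a tie, although $b$ is better overall. Node $v$ therefore needs small regret under the weights $1/x_t(v)$, which it never observes.

**Design objective.** A central controller of the complete $D$-ary tree faces a bandit with $D^L$ arms. By [2], every policy thus has worst-case regret $\Omega(\min\{\sqrt{D^LT},T\})$. Without a clock, the education obstacle gives a larger bound once $L\ge3$.

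**Theorem 1 (Clockless lower bound).** *For every $L\ge2$ there is $c_L>0$ such that the following holds for all sufficiently large $T$. On the complete $D$-ary tree of depth $L$, every clockless policy has $R(T)\ge c_LT^{1-1/L}$ on some fixed cost sequence.*

The proof, in Appendix A, treats the nodes of a path from the bottom up. Each node is first given heavy traffic, so that it can afford little exploration. Its traffic is then cut at a random time, which it cannot detect.

> **Goal:** Achieve regret $O(\sqrt T)$ with a clock and $\tilde O(T^{1-1/L})$ without one, using no messages.

## V. HAD: Algorithm Design

HAD charges each child, in every round, the last cost observed through that child. An observation is then counted until the next one arrives, which takes about $1/x_t(w)$ rounds. This supplies the missing importance weight. The stored cost also decays, so a neglected child becomes attractive again. Larger subtrees need more education and decay faster.

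Let $n(v)$ be the number of nodes in the subtree of $v$, so that $N=n(\text{root})-1$. Set
$$\eta=\sqrt{\frac{\ln(eD)}{15NT}},\qquad \kappa=\eta L,\qquad \gamma_v=5\kappa\Big(1+\frac1L\Big)^{h(v)}\big(n(v)-1\big),\qquad \lambda_v=\frac{e^{-\kappa}}{1+\gamma_v}.$$

**Algorithm 1 (HAD, at one node).** Start with $z_1(w)=0$ for every child $w$. In round $t$:

1. If visited, choose a child with probability $p_t(w)\propto\exp\big(-\eta\sum_{s<t}z_s(w)\big)$.
2. For every child $w$, set
$$z_{t+1}(w)=\lambda_w\cdot\begin{cases}(L+C_t)/(L+1)&\text{if the job was sent to }w,\\ z_t(w)&\text{otherwise.}\end{cases}$$

A node does not have to act between visits. Given the round number, it recovers the missed updates from a geometric sum.

*Remark 1.* The analysis uses only $n(\text{leaf})=1$ and $n(v)\ge1+\sum_w n(w)$. Nodes that do not know their subtree sizes can use those of the complete $D$-ary tree. Then $N$ is replaced by a number at most $2D^L$.

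## VI. HAD: Theoretical Analysis

We compare the stored costs with slightly discounted true costs. Define
$$Y_t(v)=\frac{L+y_t(v)}{L+1},\qquad \gamma_v^+=e^{2\kappa}(1+\gamma_v)-1,$$
$$\Phi_t(v)=\frac{x_t(v)\,Y_t(v)}{x_t(v)+\gamma_v},\qquad \Phi_t^+(v)=\frac{x_t(v)\,Y_t(v)}{x_t(v)+\gamma_v^+}.$$
Both lemmas below assume $14\kappa N\le1$. The regret bound is trivial otherwise. Proofs are in Appendix B.

The first lemma shows that changes in the visit probabilities only perturb the discount.

**Lemma 2 (Holding).** *For every node $w$ other than the root,*
$$\mathbb E\sum_t z_t(w)\le\mathbb E\sum_t\Phi_t(w),$$
$$\mathbb E\sum_t p_t(w)z_t(w)\ge\mathbb E\sum_t p_t(w)\Phi_t^+(w)-\frac{\mathbb E\,p_{T+1}(w)}{\kappa}.$$

The second shows that the discount of a node covers the discounts of all its children.

**Lemma 3 (Merging).** *For every internal node $v$ and round $t$, we have $\sum_w p_t(w)\Phi_t^+(w)\ge\Phi_t(v)$, where $w$ ranges over the children of $v$.*

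These inequalities telescope along any path, so the errors of the levels add.

**Theorem 4 (Performance of HAD).** *If all nodes run HAD, then*
$$R(T)\le 8L(L+1)\sqrt{NT\ln(eD)}.$$

On the complete $D$-ary tree, $D^L\le N\le2D^L$ and $L\le\log_2N$. Theorem 4 therefore matches the centralized lower bound up to a factor polylogarithmic in $N$ and independent of $T$.

## VII. MAR: Removing the Clock

### A. Algorithm Design

Without a clock, a node cannot estimate its weights, so MAR makes it robust to them. In the upper levels, each node restarts at random faster than its ancestors change its weights. The last two levels must both learn at rate about $T^{-1/L}$, which leaves no room for this separation of time scales.

Those two levels instead mix their current state with their states at dyadic lags. The parent then gains whenever it makes the child's weights fluctuate, and this gain pays for the harm to the child.

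Let $L\ge2$ and $r=T^{-1/L}$. We assume $r\le1/(2D)$, since otherwise $T$ is bounded in terms of $D$ and $L$. Set
$$J=\lceil\log_2(D/r^2)\rceil,\qquad \mathcal S=\{1,2,4,\dots,2^{J-1}\},$$
$$\alpha_s=\frac1{2Js}\ \ (s\in\mathcal S),\qquad \alpha_0=1-\sum_{s\in\mathcal S}\alpha_s\ge\frac12 .$$
For heights $h\ge2$, the learning rates and restart probabilities are
$$\eta_2=\frac{r}{1000J^3},\qquad \delta_h=r\eta_h,\qquad \eta_{h+1}=\frac{\delta_h}{12D}.$$

**Algorithm 2 (MAR, at a node with $K$ children).**

*Height 1.* Let $\tilde q_n$ be uniform for $n\le1$. At the $n$-th visit:

1. Draw a child $a$ from $q_n=\sum_{s\in\{0\}\cup\mathcal S}\alpha_s\tilde q_{n-s}$ and observe the cost $C$.
2. With $\hat\ell(b)=C\,\mathbf 1\{b=a\}/q_n(b)$, set
$$\tilde q_{n+1}(b)=(1-r^2)\frac{q_n(b)e^{-r\hat\ell(b)}}{\sum_{b'}q_n(b')e^{-r\hat\ell(b')}}+\frac{r^2}{K}.$$

*Height $h\ge2$.* Let $\mathcal P$ be the set of distributions on the children with all entries at least $r$. Initially $p$ is uniform, and $\sigma_{b,n}=K$ for every child $b$ and every $n\le0$. At each visit:

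1. Draw $a$ from $p$ and observe $C$. If this is the $n$-th choice of $a$ since the last restart, record $\sigma_{a,n}=(1+\eta_hC)/p(a)$.
2. Put $\zeta_b=1/p(b)$ for $b\ne a$. Put $\zeta_a=\sigma_{a,n}$ if $h\ge3$, and $\zeta_a=\prod_{s\in\{0\}\cup\mathcal S}\sigma_{a,n-s}^{\alpha_s}$ if $h=2$.
3. Replace $p$ by $\arg\min_{p'\in\mathcal P}\sum_b\big(\zeta_bp'(b)-\ln p'(b)\big)$.
4. With probability $\delta_h$, restart from the initial state.

No other node is told about a restart.

### B. Theoretical Analysis

Fix a leaf $u$. Let $v_L,\dots,v_0=u$ be the path from the root to $u$, indexed by height. Proofs are in Appendix C.

**Definition 5 (Energy).** For a sequence $f=(f_n)_{n\in\mathbb Z}$, let $\nabla_sf_n=f_n-f_{n-s}$ and
$$\mathcal E(f)=\sum_{s\in\mathcal S}\frac1s\sum_{n\in\mathbb Z}(\nabla_sf_n)^2 .$$
For weights $\omega_1,\dots,\omega_m\ge0$, write $\sqrt\omega$ for the sequence $\sqrt{\omega_n}$ extended by zero.

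At the $n$-th visit of $v_1$, define the estimated regret, less its variance term, by
$$g_n=\langle q_n,\hat\ell\rangle-\hat\ell(u)-\frac r2\sum_bq_n(b)\hat\ell(b)^2 .$$

**Lemma 6 (Height 1).** *Take any $m$ consecutive visits of $v_1$ and renumber them $1,\dots,m$. On every sample path and for all weights $\omega_n\ge0$,*
$$\sum_{n=1}^m\omega_ng_n\le3Jr\sum_{n=1}^m\omega_n+\frac{34J^2}{r}\,\mathcal E(\sqrt\omega).$$

For $h\ge2$, let $\mu\in\mathcal P$ put mass $r$ on each child of $v_h$ other than $v_{h-1}$. At a visit of $v_h$, its estimated regret is $d=C-C\mu(a)/p(a)$, where $p$ is the distribution from which $a$ was drawn.

**Lemma 7 (Heights $h\ge2$).** *Consider consecutive visits of $v_h$ that begin in its initial state and are not interrupted by a restart. If $h\ge3$, then on every sample path*
$$\sum(d-\eta_h)\le\frac{DJ}{\eta_h}.$$
*If $h=2$, let $\omega_n$ be the value of $1/p(v_1)$ when $v_1$ is chosen for the $n$-th time in these visits. Then on every sample path*
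$$\sum(d-\eta_2)\le\frac{3DJ}{\eta_2}+\eta_2\sum_n\omega_n-\frac{\mathcal E(\sqrt\omega)}{24J\eta_2}.$$

Our choice of $\eta_2$ makes the last term cancel the energy in Lemma 6. It remains to handle the weights created by nodes of height at least $3$.

**Lemma 8 (Restarts).** *Let $h\ge2$ and $B>0$. Let $\rho_t$ be a bounded random variable that is determined before the restart coins of round $t$ and vanishes when $v_h$ is not visited. Suppose that the running sum of $\rho_t$ since $v_h$ was last initialized never exceeds $B$. Then*
$$\mathbb E\sum_t\frac{\rho_t}{x_t(v_h)}\le2B\,(D^L+2\delta_hT).$$

**Theorem 9 (Performance of MAR).** *Let $L\ge2$ and $T\ge2$. If all nodes run MAR, then*
$$R(T)\le C_{D,L}\,T^{1-1/L}\log^4T,$$
*where $C_{D,L}$ depends only on $D$ and $L$.*

*Remark 2.* Theorems 1 and 9 determine the exponent of $T$ for clockless policies. We do not claim that the logarithmic factor is tight. The constants in both theorems depend at least exponentially on $L$ and have not been optimized.

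## VIII. Conclusions

For adversarial multi-stage bandits of fixed depth $L\ge2$ and fixed degree, the minimax expected regret without messages is $\Theta(\sqrt T)$ with a clock and $\tilde\Theta(T^{1-1/L})$ without one. A clock thus changes the optimal exponent exactly when there are at least three stages. High-probability guarantees, the sharp dependence on depth, and the logarithmic factor in the clockless rate remain open.

## Appendix A. Lower Bound: Theorem 1

Suppose that a clockless policy has regret at most $R=cT^{1-1/L}$ on every fixed cost sequence. We derive a contradiction when $c$ is small enough, depending on $L$, and $T$ is large. All coins are collected in one seed, which is used in every run below.

**Instances.** Fix a path $v_L,\dots,v_0=u$ from the root to a leaf. For $j\ge1$, *exit $j$* is the set of leaves in the subtree of $v_j$ but outside that of $v_{j-1}$. Exit $0$ is $\{u\}$. Put
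$$\varepsilon=\frac1{24L},\qquad \theta_j=1-\frac j{L+1},\qquad \Delta=\frac{R}{\varepsilon^LT},\qquad n_i=\lfloor\varepsilon^{L+1-i}T\rfloor .$$
For large $T$ we have $\Delta\le1/(L+1)$.

Let $\tau_1=0$. For $2\le i\le L$, draw $\tau_i$ uniformly from $\{n_i+1,\dots,2n_i\}$, independently of each other and of the seed. These times increase with $i$.

*Phase $i$* starts in round $\tau_i+1$. In this phase, exit $j$ costs $\theta_j$ if $j\le i$ and $\theta_i+\Delta$ if $j>i$. Instance $\mathcal W_i$ runs phases $1,\dots,i$ and stays in phase $i$ until round $T$. Among the rounds after $\tau_i$ in $\mathcal W_i$, let

- $F_i$ count the visits to $v_{i-1}$;
- $M_i$ count the rounds in which $v_i$ is not visited;
- $X_i$ count the visits to $u$.

**Consequences of low regret.** In $\mathcal W_i$, a leaf of exit $i$ exceeds the per-round minimum cost by a total of $\Delta\tau_i$. Given the switching times, the policy's expected total excess is therefore at most $R+\Delta\tau_i$. A round counted by $F_i$ has excess at least $1/(L+1)$, and a round counted by $M_i$ has excess $\Delta$. Hence
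$$\mathbb EF_i\le\frac{2(L+1)R}{\varepsilon^L},\qquad \mathbb EM_{i-1}\le\varepsilon^LT+\mathbb E\tau_{i-1}\le3\varepsilon^{L+2-i}T\le4\varepsilon n_i,\tag{2}$$
where the second bound is for $i\ge2$.

Let $m=\lceil2(L+1)R/\varepsilon^{L+1}\rceil$. For large $T$ we have $m+2n_L\le T/2$. Let $G_1=\{F_1\le m\}$. For $i\ge2$, let $G_i$ be the event that

1. $F_i\le m$;
2. in $\mathcal W_{i-1}$, node $v_{i-1}$ is visited in round $\tau_i$;
3. in $\mathcal W_{i-1}$, node $v_{i-1}$ is visited at least $m$ times after round $\tau_i$.

By (2) and Markov's inequality, the first condition fails with probability at most $\varepsilon$. The second fails with probability at most $\mathbb EM_{i-1}/n_i\le4\varepsilon$, because $\tau_i$ is independent of the run on $\mathcal W_{i-1}$. Failure of the third implies $M_{i-1}\ge T/2$, which has probability at most $8\varepsilon^2\le\varepsilon$. Thus $G=G_1\cap\dots\cap G_L$ has probability at least $1-6L\varepsilon=3/4$.

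**Visits to $u$ shrink at each level.** Fix $i\ge2$, the seed, and $\tau_1,\dots,\tau_{i-1}$. This determines $X_{i-1}$ and the events $G_1,\dots,G_{i-1}$.

The runs on $\mathcal W_{i-1}$ and $\mathcal W_i$ agree through round $\tau_i$. After $\tau_{i-1}$, the costs in the subtree of $v_{i-1}$ are constant in time and equal in the two instances. The nodes of this subtree have no clock. So the leaf reached on the $k$-th visit to $v_{i-1}$ after $\tau_{i-1}$ is the same function of $k$ in both runs, whatever $\tau_i$ is.

In $\mathcal W_{i-1}$, let $k(t)$ count these visits through round $t$. Let $\mathcal U\subseteq\{1,\dots,k(T)\}$ index those that reach $u$, so that $|\mathcal U|=X_{i-1}$. On $G_i$, conditions 1 and 3 give
$$X_i\le\big|\,\mathcal U\cap(k(\tau_i),\,k(\tau_i)+m]\,\big| .$$
Distinct values of $\tau_i$ that satisfy condition 2 have distinct values of $k(\tau_i)$. Each element of $\mathcal U$ is therefore counted for at most $m$ of them. Averaging over $\tau_i$,
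$$\mathbb E\big[X_i\mathbf 1_{G_i}\mid\text{seed},\tau_1,\dots,\tau_{i-1}\big]\le\frac m{n_i}X_{i-1}.$$
Since $X_1=F_1$, iteration yields
$$\mathbb E[X_L\mathbf 1_G]\le\frac{m^L}{n_2\cdots n_L}\le\frac14$$
when $c$ is small enough. It follows that $\mathbb P(X_L=0)\ge1/2$.

**The contradiction.** Modify $\mathcal W_L$ by giving $u$ cost $0$ after round $\tau_L$. On the event $X_L=0$ the run is unchanged, and it pays at least $1/(L+1)$ in every round. The total cost of $u$ is at most $\tau_L\le2\varepsilon T$. For some fixed switching times, the regret is therefore at least
$$\frac T{2(L+1)}-\frac T{12L}\ge\frac T{4L}.$$
This exceeds $R$ for large $T$. ∎

## Appendix B. HAD: Performance Analysis

All stored values lie in $[0,1]$. Hence, on every sample path,
$$e^{-\eta}\le\frac{p_{t+1}(w)}{p_t(w)}\le e^{\eta},\qquad e^{-\kappa}\le\frac{x_{t+1}(v)}{x_t(v)}\le e^{\kappa}.\tag{3}$$

### A. Proof of Lemma 2

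We omit the argument $w$. By (1), $\mathbb E_tz_{t+1}=\lambda\big((1-x_t)z_t+x_tY_t\big)$. For every $\beta\ge0$ we have the identity
$$\frac{(1-x)z+xY}{(1+\beta)(x+\beta)}=\frac z{x+\beta}+\frac1{1+\beta}\Big(\frac{xY}{x+\beta}-z\Big).\tag{4}$$

For the first claim, let $f_t=1/(x_t+\gamma)$. By (3), $f_{t+1}\le e^\kappa f_t$. Since $e^\kappa\lambda=1/(1+\gamma)$, identity (4) gives
$$\mathbb E_t[f_{t+1}z_{t+1}]\le f_tz_t+\frac{\Phi_t-z_t}{1+\gamma}.$$
Sum over $t$ and use $z_1=0$ and $f_{T+1}z_{T+1}\ge0$.

For the second claim, let $v$ be the parent of $w$, and let
$$f_t=\frac{p_t}{x_t+\gamma^+}=\frac1{x_t(v)+\gamma^+/p_t}.$$
By (3), $f_{t+1}\ge e^{-\kappa}f_t$. Since $e^{-\kappa}\lambda=1/(1+\gamma^+)$, identity (4) gives
$$\mathbb E_t[f_{t+1}z_{t+1}]\ge f_tz_t+\frac{p_t(\Phi_t^+-z_t)}{1+\gamma^+}.$$
Summing over $t$,
$$\mathbb E\sum_tp_t(\Phi_t^+-z_t)\le\frac{1+\gamma^+}{\gamma^+}\,\mathbb E\,p_{T+1}.$$
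Finally, $\gamma^+/(1+\gamma^+)\ge1-e^{-2\kappa}\ge\kappa$, because $\kappa\le1/14$. ∎

### B. Proof of Lemma 3

We have $\gamma_w\le5e\kappa N\le1$ and $e^{2\kappa}-1\le5\kappa/2$. Hence
$$\gamma_w^+\le\gamma_w+5\kappa\le5\kappa(1+1/L)^{h(w)}n(w).$$
Summing over the children of $v$ gives $(1+1/L)\sum_w\gamma_w^+\le\gamma_v$.

Omit $t$ and write $x=x(v)$, so that $x(w)=xp(w)$. By Cauchy–Schwarz,
$$\sum_wp(w)\Phi^+(w)=x\sum_w\frac{(p(w)Y(w))^2}{Y(w)(xp(w)+\gamma_w^+)}\ge\frac{xY(v)^2}{xY(v)+\sum_wY(w)\gamma_w^+}.$$
All values of $Y$ lie in $[L/(L+1),1]$, so $Y(w)\le(1+1/L)Y(v)$. The right side is thus at least $xY(v)/(x+\gamma_v)=\Phi(v)$. ∎

### C. Proof of Theorem 4

Assume first that $14\kappa N\le1$. For any losses in $[0,1]$, exponential weights over at most $D$ actions satisfies [21, Theorem 2.2]
$$\sum_t\sum_wp_t(w)z_t(w)\le\sum_tz_t(w^*)+\frac{\ln D}\eta+\frac{\eta T}8\qquad\text{for every action }w^*.$$
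Apply, in order, Lemma 3, the second part of Lemma 2, this bound, and the first part of Lemma 2. For every internal node $v$ and child $w^*$ we obtain
$$\mathbb E\sum_t\Phi_t(v)\le\mathbb E\sum_t\Phi_t(w^*)+\frac1\kappa+\frac{\ln D}\eta+\frac{\eta T}8 .$$

Sum this along the path to a leaf $u$. At the leaf, $\Phi_t=Y_t$. At the root, $x_t=1$, so $\Phi_t\ge Y_t-14\kappa N$. Therefore
$$\frac{R(T)}{L+1}\le15\eta LNT+\frac{L\ln(eD)}\eta=2L\sqrt{15NT\ln(eD)}.$$
If $14\kappa N>1$, the same inequality holds because $15\eta LNT>T$. Since $2\sqrt{15}<8$, the theorem follows. ∎

## Appendix C. MAR: Performance Analysis

If a random variable $\xi$ equals $\xi_s$ with probability $\alpha_s$ for $s\in\{0\}\cup\mathcal S$, then
$$\operatorname{Var}\xi=\sum_{s<s'}\alpha_s\alpha_{s'}(\xi_s-\xi_{s'})^2\ge\frac1{4J}\sum_{s\in\mathcal S}\frac{(\xi_0-\xi_s)^2}{s}.\tag{5}$$
We also use that $J$ is at least each of $2$, $\ln(D/r^2)$ and $1+\ln(1/r)$.

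### A. Proof of Lemma 6

**One visit.** Let $\phi_n=-\ln\tilde q_n(u)$ and $\bar\phi_n=-\ln q_n(u)$. These lie in $[0,J]$, and $\phi_n$ is defined for every $n\le m+1$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $-\ln(1-r^2)\le2r^2$, the update gives
$$rg_n\le2r^2+\bar\phi_n-\phi_{n+1}.$$

Let $\xi=\bar\phi_n-\phi_{n-s}$ with probability $\alpha_s$. Then $\mathbb Ee^\xi=1$ and $|\xi|\le J$. The inequality $e^x-1-x\ge x^2/(2+|x|)$ and (5) give
$$\sum_{s\in\{0\}\cup\mathcal S}\alpha_s\phi_{n-s}-\bar\phi_n=\mathbb E[e^\xi-1-\xi]\ge\frac{\operatorname{Var}\xi}{2J}\ge\frac{H_n}{8J^2},$$
where $H_n=\sum_{s\in\mathcal S}(\nabla_s\phi_n)^2/s$. Consequently,
$$rg_n\le2r^2-\nabla_1\phi_{n+1}-\sum_{s\in\mathcal S}\alpha_s\nabla_s\phi_n-\frac{H_n}{8J^2}.\tag{6}$$

**Summation over scales.** Extend $\omega$ by zero and define
$$\Omega=\sum_n\omega_n,\qquad I_s=\frac1s\sum_n\omega_n\nabla_s\phi_n,$$
$$A=\sum_{s\in\mathcal S}\frac1s\sum_{n\le m}|\omega_{n+s}-\omega_n|\,|\nabla_s\phi_n|,\qquad A'=\sum_{n\le m+1}|\omega_{n-1}-\omega_n|\,|\nabla_1\phi_n| .$$
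Since $\nabla_{2s}\phi_n=\nabla_s\phi_n+\nabla_s\phi_{n-s}$,
$$I_{2s}-I_s=\frac1{2s}\sum_{n\le m}(\omega_{n+s}-\omega_n)\nabla_s\phi_n .$$
At the top scale, $|I_{2^J}|\le J2^{-J}\Omega\le Jr^2\Omega$. Hence $|I_s|\le Jr^2\Omega+A/2$ for every $s\in\mathcal S$. We also have $|\sum_n\omega_n\nabla_1\phi_{n+1}-I_1|\le A'$.

Multiply (6) by $\omega_n$ and sum over $n$. Using $\sum_{s\in\mathcal S}s\alpha_s=1/2$, we get
$$r\sum_n\omega_ng_n\le3Jr^2\Omega+A+A'-\frac1{8J^2}\sum_n\omega_nH_n.\tag{7}$$

**Absorbing the cross terms.** For $a,b\ge0$ and $|z|\le J$,
$$|b^2-a^2|\,|z|\le2a|z|\,|b-a|+J(b-a)^2\le\frac{a^2z^2}{16J^2}+17J^2(b-a)^2 .$$
Apply this to each term of $A$ and $A'$, with $a=\sqrt{\omega_n}$. Each of $A$ and $A'$ is then at most
$$\frac1{16J^2}\sum_n\omega_nH_n+17J^2\mathcal E(\sqrt\omega).$$
Substitute into (7) and divide by $r$. ∎

### B. Proof of Lemma 7

Write $\eta=\eta_h$. Define $F_b(z)=\mu(b)z-\ln z$ and $\Gamma(p)=\sum_bF_b(1/p(b))$. The initial value of $\Gamma$ is at most $K$, and $\Gamma\ge-K\ln(1/r)$ on $\mathcal P$. Its net decrease is therefore at most $DJ$.

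**Projection.** Let $p'$ be the minimizer in step 3. Its optimality condition is
$$\sum_b\big(\zeta_b-1/p'(b)\big)\big(\mu(b)-p'(b)\big)\ge0 .$$
It implies
$$\sum_bF_b(\zeta_b)-\Gamma(p')\ge\sum_b\big(\zeta_bp'(b)-1-\ln(\zeta_bp'(b))\big)\ge0 .$$

**Cost update.** Step 1 gives
$$F_a(\sigma_{a,n})-F_a(1/p(a))=\eta C\frac{\mu(a)}{p(a)}-\ln(1+\eta C)\le-\eta(d-\eta).$$
For $h\ge3$, summing over the visits proves the claim.

**Mixing.** For $h=2$, step 2 changes the potential further. Fix a child $b$ that was chosen $m$ times, and write $\sigma_n=\sigma_{b,n}$. Let $\mathrm{AM}_n$ and $\mathrm{GM}_n$ be the $\alpha$-weighted arithmetic and geometric means of the values $\sigma_{n-s}$. Then
$$F_b(\mathrm{GM}_n)=\sum_{s\in\{0\}\cup\mathcal S}\alpha_sF_b(\sigma_{n-s})-\mu(b)(\mathrm{AM}_n-\mathrm{GM}_n).$$
The total additional change due to $b$ is $Q_b=\sum_{n=1}^m\big(F_b(\mathrm{GM}_n)-F_b(\sigma_n)\big)$. Telescoping gives
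$$Q_b=\sum_{s\in\mathcal S}\alpha_s\sum_{k=0}^{s-1}\big(F_b(K)-F_b(\sigma_{m-k})\big)-\mu(b)\sum_{n=1}^m(\mathrm{AM}_n-\mathrm{GM}_n).$$

Let $f_n=\sqrt{\sigma_n}$ for $n\le m$, and $f_n=0$ for $n>m$. As observed in [20], $\mathrm{GM}_n\le(\sum_s\alpha_sf_{n-s})^2$, so $\mathrm{AM}_n-\mathrm{GM}_n$ is at least the variance of the values $f_{n-s}$. By (5),
$$\mathrm{AM}_n-\mathrm{GM}_n\ge\frac1{4J}\sum_{s\in\mathcal S}\frac{(\nabla_sf_n)^2}s .$$
Since $\sigma_n\le2/r$, we have $F_b(K)-F_b(\sigma_n)\le\mu(b)K+J-\mu(b)\sigma_n$. Moreover, $\sum_{k=0}^{s-1}\sigma_{m-k}=\sum_{n>m}(\nabla_sf_n)^2$, and $\nabla_sf_n=0$ for $n\le0$. Thus
$$Q_b\le\frac{\mu(b)K+J}2-\frac{\mu(b)}{4J}\mathcal E(f).$$

Sum over $b$, and keep the negative term only for $b=v_1$, where $\mu(b)\ge1/2$. With $f$ now denoting the sequence of $v_1$,
$$\eta\sum(d-\eta)\le2DJ-\frac{\mathcal E(f)}{8J}.\tag{8}$$

It remains to replace $f$ by $\sqrt\omega$. Write $\sqrt\omega=f-\sqrt K\,\mathbf 1\{n\le0\}-\psi$. Here $\psi$ is supported on $\{1,\dots,m\}$ and $0\le\psi_n\le\eta\sqrt{\omega_n}/2$. The step sequence has energy $JK$, and $\mathcal E(\psi)\le8\sum_n\psi_n^2$. Therefore
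$$\mathcal E(\sqrt\omega)\le3\Big(\mathcal E(f)+JK+2\eta^2\sum_n\omega_n\Big).$$
Together with (8), this proves the second claim. ∎

### C. Proof of Lemma 8

Write $\delta=\delta_h$, $x_t=x_t(v_h)$, $\chi_t=\chi_t(v_h)$ and $W_t=1/x_t$.

**The weight grows slowly.** Every strict ancestor $v_j$ of $v_h$ has $j\ge3$ and does not mix. Its minimizer in step 3 has the form $p'(b)=\max\{r,1/(\zeta_b+\nu)\}$, where $\nu$ normalizes the sum. At $\nu=0$ this sum is at most $\sum_bp(b)=1$. We can therefore take $\nu\le0$, which gives $p'(b)\ge1/\zeta_b$.

It follows that $1/p(v_{j-1})$ grows by a factor of at most $1+\eta_j$ when $v_{j-1}$ is chosen, and does not grow when another child is chosen. If $v_j$ restarts, the factor is at most $D$. Averaging over the ancestors' restart coins, the ratio $W_{t+1}/W_t$ is at most $e^{Z_t}$, where
$$Z_t=\sum_{j>h}\eta_j\big(\chi_t(v_{j-1})+Dr\,\chi_t(v_j)\big).$$
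For $j>h$ we have
$$\eta_j=\frac\delta{12D}\Big(\frac r{12D}\Big)^{j-h-1},\qquad r\,x_t(v_j)\le x_t(v_{j-1})\le r^{-(j-h-1)}x_t .$$
Summing the geometric series gives
$$Z_t\le\frac\delta4,\qquad \mathbb E_tZ_t\le\frac{2(1+D)}{12D}\,\delta x_t\le\frac{\delta x_t}4.\tag{9}$$
In particular, $e^{Z_t}\le1+2Z_t$.

**Restarts offset this growth.** Let $\Psi_t$ be $B$ minus the running sum of $\rho$ at the start of round $t$, and let $\Psi_t'=\Psi_t-\rho_t$. Both are nonnegative. The value $\Psi_{t+1}$ is $B$ if $v_h$ restarts in round $t$, and $\Psi_t'$ otherwise. The restart coins are independent, so
$$\begin{aligned}\mathbb E_t[W_{t+1}\Psi_{t+1}]&\le W_t\,\mathbb E_t\big[(1+2Z_t)\big((1-\delta\chi_t)\Psi_t'+\delta\chi_tB\big)\big]\\&\le W_t\,\mathbb E_t\Big[\Psi_t'-\frac\delta2\chi_t\Psi_t'+2Z_t\Psi_t+2\delta\chi_tB\Big].\end{aligned}$$
The second line uses $(1+2Z_t)(1-\delta)\le1-\delta/2$ when $\chi_t=1$, and $\Psi_t'=\Psi_t$ when $\chi_t=0$.

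Since $\mathbb E_t[\chi_t\Psi_t']=x_t\Psi_t-\mathbb E_t\rho_t$, bound (9) gives
$$\mathbb E_t[W_{t+1}\Psi_{t+1}]\le W_t\Psi_t-\Big(1-\frac\delta2\Big)W_t\,\mathbb E_t\rho_t+2\delta B .$$
Sum over $t$, and use $W_1\Psi_1\le D^LB$ and $1-\delta/2\ge1/2$. ∎

### D. Proof of Theorem 9

Let $d_t^h$ be the value of $d$ at $v_h$ in round $t$, and let $g_t$ be the value of $g$ at $v_1$ in that round. Define
$$\rho_t^h=\chi_t(v_h)(d_t^h-\eta_h)\qquad(h\ge3),$$
$$\rho_t^2=\chi_t(v_2)(d_t^2-\eta_2)+\frac{\chi_t(v_1)}{p_t(v_1)}\,(g_t-4Jr).$$

Each sequence $\rho^h$ satisfies the hypothesis of Lemma 8 with $B=3DJ/\eta_h$. For $h\ge3$ this is Lemma 7. For $h=2$, add Lemma 7 to Lemma 6, applied to the visits of $v_1$ since $v_2$ was last initialized. The energy terms have a nonpositive sum because $1/(24J\eta_2)\ge34J^2/r$. The terms in $\sum_n\omega_n$ are covered because $3Jr+\eta_2\le4Jr$.

By (1) and $\eta_h\le r$,
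$$\frac{\mathbb E_t\rho_t^h}{x_t(v_h)}\ge y_t(v_h)-y_t(v_{h-1})-(D+1)r\qquad(h\ge3).$$
Given a visit to $v_1$, the conditional mean of $g_t$ is at least $y_t(v_1)-c_t(u)-Dr/2$. Hence
$$\frac{\mathbb E_t\rho_t^2}{x_t(v_2)}\ge y_t(v_2)-c_t(u)-(2D+1+4J)r .$$

Sum over $h$ and $t$. The values $y_t$ telescope, and $y_t(v_L)=\mathbb E_tC_t$. Lemma 8 and $\delta_h=r\eta_h$ now give
$$\mathbb E\sum_t\big(C_t-c_t(u)\big)\le\frac{6LD^{L+1}J}{\eta_L}+12LDJ\,rT+\big(L(2D+1)+4J\big)rT .$$
Finally,
$$\frac1{\eta_L}=1000J^3(12D)^{L-2}r^{-(L-1)},\qquad r^{-(L-1)}=rT=T^{1-1/L}.$$
Since $J=O(\log(DT))$ and $u$ was arbitrary, the theorem follows. ∎
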